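# PROBABILISTIC COMBINATORIAL OPTIMIZATION UNDER LIMITED INDEPENDENCE: UNIFORM COSTS AND THE ζ(2) LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much independence the classical limits of random combinatorial optimization require. The costs are uniform on $[0,1]$, and any $k$ of them are independent. For every fixed $k$, we show that the largest possible expected cost of the $N\times N$ assignment problem is $N^{\Theta(1/k^2)}$, and that the lower bound also holds for the traveling salesman problem. The order of independence that forces the expected assignment cost to converge to $\zeta(2)$ is $(\log N)^{1/2+o(1)}$. In contrast, the expected cost of the minimum spanning tree is bounded once $k\ge4$, and it converges to $\zeta(3)$ whenever $k\to\infty$.

**Key words.** combinatorial optimization, probabilistic analysis, limited independence, random assignment

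**AMS subject classifications.** 90C27, 60C05

## 1. Introduction

Let $Z(\mathbf c)$ be the minimum cost of an assignment in $K_{N,N}$, or of a spanning tree or a tour in $K_N$, under edge costs $\mathbf c$. For independent uniform costs on $[0,1]$, the expectation of $Z$ tends to $\zeta(2)$ for the assignment problem (Aldous [2]) and to $\zeta(3)$ for the spanning tree (Frieze [8]).

Bertsimas, Natarajan, and Teo [6] studied the same three problems with the marginals fixed and the dependence arbitrary. They found that the least expected cost is $1/2$ for the assignment and tends to $1$ for both the tree and the tour. This suggests a question about the range between the two models: how much independence restores the classical constants, and does each problem need the same amount?

### 1.1. The dependence model

Let $\Theta_k$ be the set of laws of $\mathbf c$ under which each cost is uniform on $[0,1]$ and any $k$ costs are independent. We study

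$$\underline Z_k=\inf_{\theta\in\Theta_k}E_\theta[Z(\mathbf c)],\qquad \overline Z_k=\sup_{\theta\in\Theta_k}E_\theta[Z(\mathbf c)].$$

The bounds of [6] are the values of $\underline Z_1$.

Extremal probabilities under limited independence are studied in [5] and [10]. The closest work to ours is that of Alon and Nussboim [4] on $k$-wise independent random graphs. Their Hamiltonicity theorem gives, with high probability, a tour of cost at most $\sqrt N\log^2N$ when $k\ge4$, and at most $\log^2N$ when $k\ge4\log N$. They also construct pairwise independent graphs without a perfect matching, but this forces only one costly edge. We know of no earlier result on the limiting constants under limited independence.

### 1.2. Contributions

(a) For the assignment and traveling salesman problems, $\overline Z_k\ge ck^{-2}N^{1/(10k^2)}$ (Theorem 3.1). Thus no fixed order of independence keeps the expected cost bounded.

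(b) For the assignment problem, $\overline Z_k\le C_kN^{100/k^2}$ (Theorem 3.2).

(c) For the assignment problem, $\overline Z_k\to\zeta(2)$ if $k\ge(\log N)^{1/2+\alpha}$ for a fixed $\alpha>0$, while $\overline Z_k\to\infty$ if $k^2\le\log N/(11\log\log N)$. The lower value $\underline Z_k$ tends to $\zeta(2)$ whenever $k\to\infty$ (Theorem 4.5).

(d) For the spanning tree, $\overline Z_k$ has order $\log N$ for $k=2,3$ and is bounded for $k\ge4$. Both values tend to $\zeta(3)$ whenever $k\to\infty$ (Theorem 5.1).

The square root in (c) comes from two competing scales. Independence of order $k$ confines the optimal dual variables to a range of roughly $N^{O(1/k)}$ times the typical edge cost $1/N$. It also lets us satisfy the assignment constraints cheaply up to an error of roughly $e^{-k}$. These balance when $k^2$ is near $\log N$.

### 1.3. Structure of the paper

Section 2 reduces upper bounds to the construction of nearly feasible fractional assignments. Section 3 proves the polynomial bounds, and section 4 proves the $\zeta(2)$ limit. Section 5 treats spanning trees, and section 6 lists open questions.

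The letters $c,C$ denote positive constants, absolute unless subscripted. Unless another problem is named, $Z$ refers to the assignment problem.

## 2. General approach

For edge weights $x$, the *load* of a vertex is $r_v=\sum_{e\ni v}x_e$. For random weights, put

$$\operatorname{err}(x)=\frac1{2N}\sum_vE|1-r_v|.$$

Aldous [1] rounded nearly doubly stochastic matrices under full independence. We use duality instead, together with the trace method as in [4].

**LEMMA 2.1.** *Let $k\ge2$ be even, $N\ge2$, and $\theta\in\Theta_k$. For any random weights $x\ge0$, possibly depending on $\mathbf c$,*

$$E_\theta Z\le E[\mathbf c'x]+Ck^2N^{6/k}(\log N)\operatorname{err}(x)+3/N.$$

*Proof.* Put $\Lambda=1600k^2N^{6/k}$ and $p=\min(1,\Lambda/N)$. We claim that, with probability at least $1-3N^{-2}$, the edges of cost at most $p$ have two properties:

(i) every set $S$ on one side has at least $\min(2|S|,N/4)$ neighbors;

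(ii) any two sets of size at least $N/4$ on opposite sides are joined by an edge.

This is clear if $p=1$. Otherwise let $B_{ij}=\mathbb I[c_{ij}\le p]-p$. A closed walk contributes to $E\operatorname{tr}(BB')^{k/2}$ only if it repeats each of its edges. There are at most $N^{j+1}k^k$ such walks with $j\le k/2$ distinct edges, and each contributes at most $p^j$. The expected trace is therefore at most $N(2k\sqrt\Lambda)^k$. Similarly, each degree has $k$th central moment at most $(2k\sqrt\Lambda)^k$.

By Markov's inequality, with the claimed probability $\|B\|\le\Lambda/20$ and all degrees are at least $\Lambda/2$. The number of edges between $S$ and $T$ is then within $(\Lambda/20)\sqrt{|S||T|}$ of $\Lambda|S||T|/N$. This gives (ii), and taking $T$ to be the neighborhood of $S$ gives (i).

Take optimal dual variables, so that $u_i-v_j\le c_{ij}$, with equality on an optimal assignment, and $Z=\sum u_i-\sum v_j$. Normalize $\min v_j=0$ and put $U=\max u_i$. Since $u_i\ge v_j$ on assigned pairs, all the variables lie in $[0,U]$.

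Let $S_t=\{i:u_i\ge U-tp\}$. Every neighbor of $S_t$ is assigned to a row in $S_{t+1}$. By (i), $|S_t|\ge N/4$ for $t=\lceil\log_2N\rceil$. The same holds for $\{j:v_j\le tp\}$, so (ii) gives $U\le(2t+1)p$. Finally,

$$Z=\sum_{i,j}x_{ij}(u_i-v_j)+\sum_iu_i(1-r_i)-\sum_jv_j(1-r_j)\le\mathbf c'x+U\sum_v|1-r_v|.$$

On the exceptional event we use $Z\le N$. ∎

**A Poisson representation.** Fix $0\le\varepsilon<1$. Give a number $\ell>0$ the *price* $\ell/(1-\varepsilon)$, and a number $\ell<0$ the price $|\ell|/\varepsilon$ (infinite if $\varepsilon=0$). In a Poisson process of intensity $1/N$ on $\mathbb R$, the least price is exponential with mean $N$.

Given $\mathbf c$, sample such a process independently for each pair $e$, conditioned on its least price being $-N\log(1-c_e)$. Regard each point $\ell$ as an edge on that pair with *mark* $\ell$. This defines a multigraph $G$.

Under $\theta\in\Theta_k$ the processes are $k$-wise independent, and every price on $e$ is at least $Nc_e$. Lemma 2.1 therefore applies to weights on $G$, with $E[\mathbf c'x]$ replaced by

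$$\operatorname{cost}(x)=\frac1{2N}\sum_vE\sum_{e\ni v}\operatorname{price}(e)\,x_e.$$

## 3. Polynomial bounds

### 3.1. A costly distribution

We hide a cyclic sequence of vertex levels, with almost all cheap edges leading from one level to the next. A feasible solution must use about equally many cheap edges between each two consecutive levels, so one small level limits them all. A few vertices of high degree conceal the unequal level sizes from every set of $k$ costs.

Random vertex labels on a graph of large girth were used by Doron, Murtagh, Vadhan, and Zuckerman [7] to destroy connectivity. Interpolation at the squares appears in Špalek's dual polynomial for OR [12].

**THEOREM 3.1.** *For the assignment and traveling salesman problems, and all $k\ge1$ and $N\ge3$,*

$$\overline Z_k\ge ck^{-2}N^{1/(10k^2)}.$$

*Proof.* We construct costs on $K_n$ that make all perfect matchings and all tours expensive. Take $n=N$ for tours. For assignments, take $n=2N$ and restrict the costs to $K_{N,N}$. Set

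$$A=10^5,\quad M=\lfloor n^{1/(10k)}\rfloor,\quad D=\frac{M^{1/k}}{24Ak^2},\quad\Lambda=MD,\quad\Delta=100M\Lambda.$$

Since $\overline Z_k\ge1/2$ by [6], we may assume that $n$ is large and $D\ge1$. Then $M\ge e^k$, so $10k^2\le\log n$ and $\Lambda\ge\exp(\sqrt{\log n}/4)$. Also $\Delta^k\le M^{3k}\le n^{0.3}$.

We shall classify edges, $k$-wise independently, as *cheap* with probability $D/n$, *medium* with probability $\Lambda/n$, and *expensive* otherwise. Given the classes, the costs are drawn independently and uniformly from the three consecutive subintervals of $[0,1]$ with these lengths. The resulting law lies in $\Theta_k$.

*Step 1: interpolation.* For $h\in\mathbb Z_M$ put

$$w_h=\frac{1-0.9\cos(2\pi h/M)}M,\qquad d_h=\frac{w_{h+1}}{w_h}-1.$$

Then $\sum w_h=1$, $\min w_h=w_0=1/(10M)$, $|d_h|\le60/M$, and $\sum w_hd_h=0$.

Let $a_s=As^2$ for $1\le s\le k$. Lagrange interpolation at $0,a_1,\dots,a_k$, evaluated at $1$, gives nonzero numbers $l_s$ with

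$$\sum_sl_sa_s^r=1\qquad(1\le r\le k).\tag{3.1}$$

They satisfy

$$|l_s|\le\frac1{a_s}\prod_{t\ne s}\frac{t^2}{|t^2-s^2|}=\frac{2(k!)^2}{a_s(k-s)!(k+s)!}\le\frac2{a_s}.$$

Put $p_s=120|l_s|/M$ and $\beta_s=l_s/p_s-1$. Then $\sum p_s\le1/(100M)$ and $|\beta_sd_h|\le1$.

Next interpolate at the nodes $1-i/(4kD)$, $0\le i\le k$. This gives a signed measure $\nu_s$ on these nodes with moments $a_s^r$ for $0\le r\le k$. Its total variation is at most

$$\sum_i\frac{(4kDa_s)^k}{i!(k-i)!}\le(8eDa_s)^k\le M.$$

Let $\nu$ be the unit mass at $1$ minus $\sum p_s\nu_s$. The subtracted part has total variation at most $1/100$, and

$$\int\tau^r\,d\nu+\sum_sp_sa_s^r=1\qquad(0\le r\le k).\tag{3.2}$$

*Step 2: the construction.* Let $\Gamma$ contain each edge independently with probability $\Delta/n$. Let $\Gamma'$ consist of its edges that lie on no cycle of $\Gamma$ of length at most $k$. Independently, call each vertex a row or a column with equal probabilities, and give it a *level* $h_v$ with law $w$. These labels are unrelated to the sides of $K_{N,N}$.

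Edges outside $\Gamma$ are expensive. So are the edges of $\Gamma'$ joining two rows or two columns. Edges of $\Gamma\setminus\Gamma'$ are independently cheap with probability $D/\Delta$, medium with probability $\Lambda/\Delta$, and expensive otherwise.

The columns classify the remaining edges, independently of one another. A column $v$ of *type* $(\tau,g)$ makes each $\Gamma'$-edge to a row $u$, independently,

$$\text{medium with probability }\frac{2\Lambda}\Delta\,\frac{\mathbb I[h_u=h_v]}{w_{h_u}},\qquad\text{cheap with probability }\frac{2D}\Delta\,\tau g(h_u,h_v),$$

and expensive otherwise. Each column uses the following mixture of types.

- *Special* types have $\tau=a_s$ and $g(h,h')=1-\beta_sd_h$, with weights $p_s$.
- *Ordinary* types have $g(h,h')=\mathbb I[h'=h+1]/w_h$, with signed weights $\nu(d\tau)$.

All the displayed probabilities lie in $[0,1/5]$.

The mixture is signed, so we must check positivity. Let $q_u$ be the cheap probabilities at $v$ for the ordinary type with $\tau=1$. Call $v$ *overloaded* if $\sum_uq_u>2D$. This requires more than $\Delta w_{h_v-1}\ge10\Lambda$ neighbors among the rows of level $h_v-1$. That threshold is at least twice the mean, so by Chernoff's bound the probability is at most $e^{-\Lambda}$.

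An edge with $q_u>0$ cannot be medium. Hence, if $v$ is not overloaded, changing $\tau$ from $1$ to another node multiplies the probability of any outcome by at most $\exp(2(1-\tau)\sum q_u)\le e$. As $e/100<1$, the ordinary part of the mixture is then a nonnegative measure on outcomes.

At overloaded columns, replace $\nu$ by the mass $1-\sum p_s$ at $1$. This defines a probability law $\mu$.

*Step 3: the marginals.* First use the signed mixture at every column. Fix $\Gamma$ and at most $k$ edges of $\Gamma'$, and prescribe each to be cheap or medium. These edges form a forest. Divide the probability of each edge by $D/\Delta$ or $\Lambda/\Delta$, as appropriate. We claim that the product of these factors averages to $1$ over labels and types.

Root each tree. We show by induction that averaging over the descendants of $v$ gives $1$ if $v$ is a row, and $\tau_v^r$ if $v$ is a column with $r$ cheap child edges. Consider a child with $r'$ cheap child edges of its own. It lies on the side opposite to $v$ with probability $1/2$, which cancels the factor $2$. There are three cases.

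- A medium edge to this child contributes $1$, by (3.2).
- A cheap edge from a column $v$ contributes $\tau_v$, since $\sum_hw_hg(h,h')=1$ for every type.
- A cheap edge from a row of level $h$ contributes, by (3.2) and (3.1),

$$(1+d_h)\int\tau^{r'+1}d\nu+\sum_sp_sa_s^{r'+1}(1-\beta_sd_h)=1+d_h\Big(1-\sum_sl_sa_s^{r'+1}\Big)=1.$$

Applying (3.2) at the roots proves the claim. Averaging over $\Gamma$ shows that the signed law agrees, on any $k$ edges, with the desired product law $\mu_0$.

Each mixture has total variation at most $2$, and $k$ edges are classified by at most $k$ columns. So the probabilities of any outcome on at most $k$ edges under $\mu$ and $\mu_0$ differ by at most $2k(2^k+1)e^{-\Lambda}\le n^{-5k}$.

We remove this error by mixing, in the spirit of Alon, Goldreich, and Mansour [3]. Let $f_T$ be the density of the marginal of $\mu$ on an edge set $T$ with respect to $\mu_0$. For $1\le|S|\le k$ put $g_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f_T$. This function has mean zero in each coordinate of $S$. Also $|g_S|\le2^kn^{-4k}$, because each class has probability at least $1/n$.

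Therefore $\mu'=(1-\sum_Sg_S)\mu_0$ is a probability law, and its marginal density on $T$ is $2-f_T$ for $|T|\le k$. The law $(\mu+\mu')/2$ is exactly $k$-wise independent, and it is the law we use.

*Step 4: the cost.* Let $R_h$ and $C_h$ count the rows and columns of level $h$, and put $b=n/(100M)$. With $\mu$-probability at least $1/2$, we have

$$R_0\le10b,\qquad\sum_h|R_h-C_h|\le b,\qquad|\Gamma\setminus\Gamma'|\le b,$$

and at most $b$ columns are special. Indeed, $R_0$ and the number of special columns are binomial with means at most $5b$ and $b/2$. The other two quantities have means at most $\sqrt{nM}$ and $\Delta^k$, both $o(b)$.

Let $x$ be the indicator of a perfect matching, or half the indicator of a tour. All its loads equal $1$. Let $y$ and $z$ be its weights on medium and expensive edges. Let $F_h$ be its weight on cheap edges of $\Gamma'$ between rows of level $h$ and ordinary columns, which necessarily have level $h+1$.

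Medium edges of $\Gamma'$ load the rows and the columns of a level equally. The edges that are neither of this kind nor counted by some $F_h$ have weight at most $z+2b$. Comparing row and column loads in each level gives

$$\sum_h|F_h-F_{h-1}|\le b+2(z+2b).$$

Since $F_0\le R_0$, every $F_h$ is at most $15b+2z$. Consequently

$$n/2\le M(15b+2z)+y+z+2b,$$

so $y+Mz\ge n/10$. The cost of $x$ is at least $(D/n)(y+Mz)\ge D/10$. Hence $\overline Z_k\ge D/40$. ∎

### 3.2. An upper bound of the same form

**THEOREM 3.2.** *For the assignment problem, $\overline Z_k\le C_kN^{100/k^2}$.*

*Proof.* Since $Z\le N$, assume $k\ge11$. Put $S=\lfloor(k-1)/2\rfloor\ge0.4k$ and $\lambda=N^{16/S^2}$. Let $m_s$ be proportional to $\lambda^{-s/4}$, with $m_1+\dots+m_S=1$. Take $\varepsilon=0$, and let $\lambda Y^s_{uv}$ count the edges on $uv$ with marks in $((s-1)\lambda,s\lambda]$.

We add signed weights in $S$ rounds. Let $e^s_v$ be $m_1+\dots+m_s$ minus the load of $v$ after round $s$, with $e^0=0$. Its average $\bar e^s$ is the same over rows and over columns. In round $s$, give $uv$ the additional weight $Y^s_{uv}g^s_{uv}$, where

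$$g^s_{uv}=m_s+e^{s-1}_u+e^{s-1}_v-\bar e^{s-1}.$$

Define $(Q_sf)_v=-\sum_u(Y^s_{uv}-1/N)(f_u+f_v-\bar f)$, where $u$ ranges over the side opposite to $v$ and $\bar f$ is the average over all vertices. Then $e^s=Q_s(m_s\mathbf 1+e^{s-1})$, so

$$e^s=\sum_{t=1}^sz_{t,s},\qquad z_{t,s}=m_tQ_s\cdots Q_t\mathbf 1.$$

Suppose first that the costs are independent. Rosenthal's inequality [11] states that independent centered variables satisfy

$$E\Big|\sum\xi_i\Big|^p\le C_p\Big[\Big(\sum E\xi_i^2\Big)^{p/2}+\sum E|\xi_i|^p\Big]\qquad(p\ge2).$$

Write $\|f\|_p^p=(2N)^{-1}\sum_vE|f_v|^p$. Since $1\le\lambda\le N$, the inequality gives $\|Q_sf\|_p\le C_p\lambda^{-1/2}\|f\|_p$ whenever $f$ is independent of $Y^s$.

Put $j=s-t+1$ and $p=2\lfloor S/j\rfloor$, so that $S\le pj\le2S$. Since $m_{s+1}=\lambda^{-j/4}m_t$,

$$\|z_{t,s}/m_{s+1}\|_p^p\le C_k\lambda^{-pj/4}\le C_k\lambda^{-S/4}.\tag{3.3}$$

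The polynomial $z_{t,s}(v)^p$ has degree at most $k-1$ in the entries of the $Y$'s. Thus (3.3) holds under every $\theta\in\Theta_k$. Moreover, multiplying such a polynomial by one entry of $Y^{s+1}$ multiplies its expectation by exactly $1/N$. The same statements hold for $\bar z_{t,s}^{\,p}$, by Jensen's inequality.

After all the rounds, replace each $g^s_{uv}$ by the nearest point of $[0,2m_s]$. The difference $g^s_{uv}-m_s$ is a sum of at most $3S$ terms $z$, each of the form $z_{t,s-1}(u)$, $z_{t,s-1}(v)$, or $-\bar z_{t,s-1}$. The replacement changes it by at most

$$\sum_z\big(|z|-m_s/(3S)\big)^+\le\sum_z(3Sz/m_s)^p,$$

where each term has its own even exponent $p$.

Apply (3.3) to these terms and to $e^S$, noting that $m_{S+1}\le\lambda^{-S/4}$. The resulting nonnegative weights satisfy $\operatorname{err}(x)\le C_k\lambda^{-S/4}=C_kN^{-4/S}$. Their cost is at most $2S\lambda$. Lemma 2.1, with $2S$ in place of $k$, gives $E_\theta Z\le C_k\lambda$. ∎

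## 4. Asymptotic performance

To obtain the exact constant, we start from a nearly optimal fractional assignment that can be computed locally. We then correct its loads by polynomials of controlled degree.

### 4.1. Local computations

Let $T$ be the Poisson weighted infinite tree [1], with root $o$. The edges from each vertex to its children are marked by an independent Poisson process of intensity $1$ on $\mathbb R$.

For a set $I$ of marks, the *$I$-component* of a vertex is its component in the edges with marks in $I$. Given the $I$-component of $o$, the subtrees attached to its vertices by edges with marks outside $I$ are independent and identically distributed, with a law that does not depend on that component. All our independence assertions on $T$ follow from this fact.

A *probe* specifies a vertex already found and an interval of length at most $1$. It returns the edge at that vertex with least mark in the interval, together with its other end, or reports that there is none. Algorithms start at one vertex, probe adaptively, and do not see vertex names.

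The next lemma simulates such algorithms by inclusion–exclusion; see Wein [13] for a related simulation.

**LEMMA 4.1.** *Suppose $|f|\le1$ and $f$ is computed with $q\le k/20$ probes. Under any $\theta\in\Theta_k$,*

$$|Ef(G,v)-Ef(T,o)|\le2e^{-k}+2q^2/N.$$

*Proof.* For independent costs, couple the two explorations. At the $i$th probe at most $i$ vertices are known. An undiscovered edge of $G$ leads to one of them with probability at most $i/N$. The intensity of edges to new vertices is between $1-i/N$ and $1$. So the coupling fails with probability at most $2q^2/N$.

Now call a finite set $P$ of marked edges *admissible* if the algorithm, run on $P$ alone, finds all of $P$. That run certifies that a region $B(P)$ of pairs and marks is empty. Its total intensity $|B(P)|$ is at most $q$. Let $Y_P$ count the edges of $G\setminus P$ in this region. Summing over admissible $P\subseteq G$, we have

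$$f=\sum_Pf(P)\,\mathbb I[Y_P=0],\qquad\sum_P\mathbb I[Y_P=0]=1.$$

Put $m=k-q$. By the Bonferroni inequalities, replacing $\mathbb I[Y_P=0]$ by $\sum_{i<m}(-1)^i\binom{Y_P}i$ changes $f$ by at most $\sum_P\binom{Y_P}m$. Both the approximation and this error bound are sums over sets of at most $k$ edges. Their expectations are therefore the same as under independence. In that case the Mecke formula for Poisson processes gives

$$E\sum_P\binom{Y_P}m\le\frac{q^m}{m!}\,e^q\,E\sum_Pe^{-|B(P)|}=\frac{q^me^q}{m!}\le e^{-k}.$$

Combining the two comparisons proves the lemma. ∎

Say that $f$ has *complexity* $q$ if $f=\sum\alpha_if_i$, where $\sum|\alpha_i|\le e^q$ and each $f_i$ is bounded by $1$ and computed with at most $q$ probes. Complexities add under multiplication. Summing $L$ functions adds $\log L$ to the largest of their complexities. For large $k\le\log N$, Lemma 4.1 gives

$$|Ef(G,v)-Ef(T,o)|\le e^{-k/2}\quad\text{if $f$ has complexity at most }k/20.\tag{4.1}$$

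We also use the following consequence of symmetrization and Khintchine's inequality. For independent centered $\xi_i$ and $p\ge2$,

$$\Big\|\sum\xi_i\Big\|_p\le2\sqrt p\,\Big(\sum\|\xi_i\|_p^2\Big)^{1/2}.\tag{4.2}$$

### 4.2. Local fractional assignments

A *rule* assigns nonnegative weights, with loads at most $1$, to the edges of a marked multigraph. The positively weighted edges at a vertex, and their weights, must be computable with a bounded number of probes in a bounded range of marks. The *deficit* of $v$ is $a_v=1-r_v$. On $T$, we write $a=a_o$ and define the cost as $E\sum_{e\ni o}\operatorname{price}(e)x_e$.

Take $\varepsilon=0$, and consider the infimum of the cost on $T$ over rules that probe only positive marks and have $Ea\le\eta$. Let $\gamma$ be its increasing limit as $\eta\downarrow0$.

The next proof uses the local approximability of matching programs in bounded degree, for which see [9]. We include a direct argument.

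**LEMMA 4.2.** *If $k\to\infty$ as $N\to\infty$, then $\liminf\underline Z_k\ge\gamma$. In particular, $\gamma\le\zeta(2)$.*

*Proof.* Suppose that $E_\theta Z\to z<\infty$ along a sequence of such laws. Fix a large integer $K$. Keep the edges with marks in $(0,K^2]$ whose ends each meet at most $2K^2$ such edges. For weights in $[0,1]$ on the kept edges, put

$$\Phi(x)=\sum_e\big(\ell_ex_e+x_e^2/K\big)+K\sum_v(1-r_v)^2.$$

An optimal assignment has at most $2NZ/K^2$ pairs of cost above $K^2/(2N)$. Each other pair carries a mark $(1+o(1))Nc_e\le K^2$. By Chebyshev's inequality, the expected number of vertices exceeding the degree bound is at most $2N/K^2$. Restricting the assignment to kept edges shows that $E\min\Phi\le N(z+O(1/K))$ for large $N$.

The Hessian of $\Phi$ has eigenvalues between $2/K$ and $2/K+8K^3$, and there are at most $2K^2N$ variables. Hence projected gradient descent from $0$ comes within $N/K$ of the minimum in a number of steps depending only on $K$. Each step uses only adjacent edges.

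Divide each resulting weight $x_{uv}$ by $\max(1,r_u,r_v)$. This defines a rule independent of $N$. The division removes weight at most $\sum_v(r_v-1)^+$, so the deficits sum to at most

$$\sum_v|1-r_v|\le(2N\Phi/K)^{1/2}.$$

By Lemma 4.1, on $T$ the rule has cost at most $z+O(1/K)$ and mean deficit $O(K^{-1/2})$. Letting $K\to\infty$ gives $\gamma\le z$. The last assertion follows by taking independent costs and using [2]. ∎

For the rest of this section fix $0<\varepsilon<1$, let $k$ be large, and put $J=\lceil\log_2k\rceil$.

The interval $(-i,-i+1]$ is *slot* $i$, and its prices are at most $i/\varepsilon$. The edges of a slot that meet no other edge of that slot form a matching. We use only these edges. Three probes find the *partner* of a vertex in a slot, if it has one. On $T$, the root has a partner with probability $\rho=e^{-2}$, independently for different slots.

**LEMMA 4.3.** *There is a rule whose cost on $T$ is at most $(\gamma+\varepsilon)/(1-\varepsilon)+\varepsilon$ and for which $P(a>J^{-11})\le k^{-10}$. It uses $k^{o(1)}$ probes, confined to the positive marks and the first $J^2$ odd slots.*

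*Proof.* We improve a rule by two operations, always using the first unused odd slots. Suppose $Ea\le\eta\le1/2$.

*Spreading.* Fix an integer $p\ge2$ and take $\lambda=10^4p$ new slots. Let $d_v$ be the number of partners of $v$ in them. Let $t_v$ be the sum of the partners' deficits, divided by $2\lambda$. Multiply each old weight $x_{uv}$ by $(1-t_u)(1-t_v)$, and give each new edge $uv$ the weight $(a_u+a_v)/(2\lambda)$.

The new load is at most $r_v+a_v(t_v+d_v/(2\lambda))\le1$. The new deficit satisfies

$$a'_v\le a_v\Big(1-\frac{d_v}{2\lambda}\Big)+\sum_ux_{uv}t_u.$$

On $T$, the variable $d_o$ is independent of $a$, and the partners' deficits are independent copies of $a$. Given the component of $o$ in the old marks, each $t_u$ in the sum has the law of $t_o$. Since $Et_o=\rho Ea/2$, we obtain $Ea'\le Ea$. By (4.2),

$$\|a'\|_p\le(1-\rho/2+0.01)\|a\|_p+\rho Ea/2+0.02\|a\|_p\le(1-\rho/4)\|a\|_p+\rho\eta/2.$$

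Thus $O(\log(1/\eta))$ spreading steps give $\|a\|_p\le3\eta$.

*Cancellation.* After spreading with $p=2$, take one new slot and give its edge $uv$ the weight $\min(a_u,a_v)$. If $Ea\ge\eta/2$, the Paley–Zygmund inequality gives $P(a\ge\eta/4)\ge1/144$. The deficits at the two ends are independent. In either case, the new mean deficit is at most $(1-c)\eta$.

Start with a rule on positive marks that has mean deficit at most $\eta_0$ and cost at most $(\gamma+\varepsilon)/(1-\varepsilon)$. In round $i$, spread and cancel with $\eta_i=(1-c)^i\eta_0$. Each step adds expected weight at most $\eta_i$ at the root, and by the end of the round $O(\log^2(1/\eta_i))$ slots have been used. The added cost is at most

$$\frac C\varepsilon\sum_i\eta_i\log^3(1/\eta_i),$$

which is below $\varepsilon/2$ for a suitable $\eta_0=\eta_0(\varepsilon)$.

Stop when $\eta_i\le J^{-11}/9$. Then spread with $\eta=J^{-11}/9$ and $p=10J$. This uses $O(J\log J)$ further slots and adds cost $o(1)$. Markov's inequality gives $P(a>J^{-11})\le3^{-10J}\le k^{-10}$.

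There are $O(\log^2J)$ steps in all, and each multiplies the number of probes by at most $J^{O(1)}$. The final number is $k^{o(1)}$. ∎

**LEMMA 4.4.** *Let $k^{-1/2}\le\delta\le1/10$. Suppose a rule uses $k^{o(1)}$ probes and has $P(a>\delta)\le k^{-10}$. Using $k^3$ new slots of index at most $k^5$, it can be changed into nonnegative weights whose loads never exceed $20$ and which satisfy, on $T$,*

$$Er_o=1,\qquad\|r_o-1\|_k\le3\delta.$$

*Old weights are multiplied by at most $1+2\delta$. New weights are $O(k^{-3})$ and cost at most $1/k$ in total. Each weight is computed with $k^{o(1)}$ probes, and the load has complexity $k^{o(1)}$.*

*Proof.* Put $b_v=(a_v-\delta)^+$, so that $Eb_o\le k^{-10}$. Give each new edge $uv$ the weight $(b_u+b_v)/(\rho k^3)$. If the root has $d$ new partners, its load minus $1$ becomes

$$-\min(a,\delta)+b_o\Big(\frac d{\rho k^3}-1\Big)+\frac1{\rho k^3}\sum_{u\text{ partner of }o}b_u.$$

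By (4.2), this has $L^k$ norm at most $\delta+O(1/k)\le1.1\delta$. Loads are at most $1+2/\rho$, and the added cost is at most $2k^{-5}/\varepsilon$. Dividing all weights by the mean load on $T$ gives the stated bounds.

The load is a sum of $k^3+1$ bounded terms, each computed with $k^{o(1)}$ probes. This gives its complexity. ∎

### 4.3. The main result

**THEOREM 4.5.** *For the assignment problem, let $k=k(N)$ and $N\to\infty$.*

(a) *If $k\to\infty$, then $\underline Z_k\to\zeta(2)$.*

(b) *If $k\ge(\log N)^{1/2+\alpha}$ for a fixed $\alpha>0$, then $\overline Z_k\to\zeta(2)$.*

(c) *If $k^2\le\log N/(11\log\log N)$, then $\overline Z_k\to\infty$.*

*Proof.* Part (c) follows from Theorem 3.1. We shall prove that $\limsup\overline Z_k\le\gamma$ under the hypothesis of (b). Independent costs belong to $\Theta_k$, so Aldous's theorem and Lemma 4.2 then give $\gamma=\zeta(2)$. Both (a) and (b) follow.

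By monotonicity in $k$, assume $\alpha<1/2$ and let $k$ be the largest even integer not exceeding $(\log N)^{1/2+\alpha}$. Set

$$S=\lfloor k^{1-\alpha}\rfloor,\quad\delta=J^{-2},\quad\lambda=J^6,\quad m_s=J^{-9}2^{-s/J},\quad w=\sum_{s=1}^Sm_s=O(J^{-8}).$$

*Step 1: initial weights and correction layers.* Apply Lemma 4.4, with threshold $J^{-11}$, to the rule of Lemma 4.3. Call the resulting weights $y^0$.

For each $s=1,\dots,S$, take the union of the matchings in the next $\lambda$ odd slots. Delete the edges having an end of degree above $(1+\delta/2)\rho\lambda$, and give the others the reciprocal of this number as weight. Apply Chernoff's bound to the degrees of the root and its partners. It shows that the deficit of this rule exceeds $\delta$ with probability at most $C\lambda e^{-cJ^2}\le k^{-10}$. Apply Lemma 4.4 and call the result $y^s$.

All these applications of Lemma 4.4 use disjoint sets of even slots. Write $r^s$ for the loads of $y^s$. For $s\ge1$, the weights $y^s$ are at most $\delta$ and have cost $O(s\lambda/\varepsilon)$ on $T$.

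*Step 2: the correction.* Begin with the weights $(1-w)y^0$. Let $e^s_v$ be $1-w+m_1+\dots+m_s$ minus the load of $v$ after round $s$. In round $s$, add the signed weights

$$y^s_{uv}\,(m_s+e^{s-1}_u+e^{s-1}_v).\tag{4.3}$$

Put $\xi_0=(1-w)(1-r^0)$. For $s\ge1$, put

$$\xi_s=m_s(1-r^s),\qquad(Q_sf)_v=(1-r^s_v)f_v-\sum_uy^s_{uv}f_u.$$

Then $e^0=\xi_0$ and $e^s=\xi_s+Q_se^{s-1}$, on both $G$ and $T$. Therefore

$$e^s=\sum_{t=0}^sz_{t,s},\qquad z_{t,s}=Q_s\cdots Q_{t+1}\xi_t.$$

*Step 3: moments on the tree.* Let $j=s-t$ and $2\le p\le k$. Write $z_{t,s}(o)=\sum_vH(v)\xi_t(v)$. The coefficients $H$ are determined by the component of $o$ in the slots of layers $t+1,\dots,s$. Given that component, the $\xi_t(v)$ are independent and centered, with $L^p$ norms at most $3\delta m_t$.

For a single operator, Lemma 4.4 gives

$$\Big\|\sum_u|Q_s(o,u)|\Big\|_p\le1+6\delta,\qquad\Big\|\sum_uQ_s(o,u)^2\Big\|_{p/2}\le9\delta^2+\delta(1+3\delta)\le2\delta.$$

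Given the component of $o$ in layer $s$, the components of its vertices in the earlier layers are disjoint and identically distributed. Minkowski's inequality and induction therefore give

$$\Big\|\sum|H(v)|\Big\|_p\le(1+6\delta)^j,\qquad\Big\|\sum H(v)^2\Big\|_{p/2}\le(2\delta)^j.$$

The triangle inequality and (4.2), applied conditionally, now yield

$$\|z_{t,s}(o)\|_p\le3\delta m_t\min\big\{(1+6\delta)^j,\ 2\sqrt k\,(2\delta)^{j/2}\big\}\le48\,\delta m_t\,2^{-3j/J}.$$

For the last step, use the first entry when $j\le J$. When $j>J$, use the second entry and $\sqrt k\le2^{j/2}$.

Put $b_j=2^{-j/J}/(4J)$, so that $\sum_{j\ge0}b_j\le1/2$, and let $W_{t,s}=z_{t,s}/(b_jm_{s+1})$. Since $\delta J\to0$, for large $k$ we have

$$\|W_{t,s}(o)\|_p\le2^{-(j+1)/J}.\tag{4.4}$$

*Step 4: moments under $\theta$.* Each load $r^t$ has complexity $k^{o(1)}$. Each application of an operator $Q_s$ adds $k^{o(1)}$, because it sums over at most $2k^3$ slots and each weight needs $k^{o(1)}$ probes. The remaining scalar factor in $W_{t,s}$ is at most $e^{O(j+\log J)}$. Thus $W_{t,s}$ has complexity $(j+1)k^{o(1)}$, uniformly in $t$ and $s$.

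Choose $p=2\lceil S/(j+1)\rceil$, so that terms of small complexity receive a high moment. Then $2S\le p(j+1)\le4S+2$, and $W_{t,s}^p$ has complexity at most $k/20$. By (4.1) and (4.4), at every vertex of $G$,

$$E_\theta W_{t,s}^p\le2^{-2S/J}+e^{-k/2}\le2^{-S/J}.\tag{4.5}$$

Let $h^s=(|e^s|-m_{s+1}/2)^+$. Since $\sum b_j\le1/2$, we have

$$h^s\le\sum_t\big(|z_{t,s}|-b_{s-t}m_{s+1}\big)^+\le\sum_tW_{t,s}^p,$$

where each term has its own exponent. Hence $E_\theta h^s_v\le(S+1)2^{-S/J}$.

*Step 5: rounding.* After all the rounds, replace the factor in parentheses in (4.3) by the nearest point of $[0,2m_s]$. This changes it by at most $h^{s-1}_u+h^{s-1}_v$. The loads of each $y^s$ are at most $20$, and $|e^S|\le m_{S+1}/2+h^S$. The resulting weights $x\ge0$ therefore satisfy

$$\operatorname{err}(x)\le CS^2\,2^{-S/J}.$$

The price-weighted load of each $y^s$ has complexity $k^{o(1)}$, so (4.1) transfers its expectation from $T$ to $G$. Since $\sum_ss\lambda m_s=O(1/J)$,

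$$\operatorname{cost}(x)\le\operatorname{cost}(y^0)+2\sum_{s=1}^Sm_s\operatorname{cost}(y^s)\le\frac{\gamma+\varepsilon}{1-\varepsilon}+\varepsilon+o(1).$$

Finally, $N^{6/k}=\exp(O(k^{1-2\alpha}))$, whereas $S/J=k^{1-\alpha-o(1)}$. The error term in Lemma 2.1 thus tends to zero, uniformly over $\Theta_k$. Letting $\varepsilon\downarrow0$ gives $\limsup\overline Z_k\le\gamma$. ∎

## 5. Application to spanning trees

**THEOREM 5.1.** *For the minimum spanning tree, $\overline Z_2$ and $\overline Z_3$ have order $\log N$, and $\overline Z_4=O(1)$. If $k\to\infty$ with $N$, then $\underline Z_k$ and $\overline Z_k$ both tend to $\zeta(3)$.*

*Proof.* Let $\kappa_p$ count the components of the graph of edges of cost at most $p$. Then $Z=\int_0^1(\kappa_p-1)\,dp$.

Let $L$ be the Laplacian of this graph and put $\lambda=Np$. The matrix $B=L-EL$ has the eigenvalue $-\lambda$ with multiplicity at least $\kappa_p-1$. Write $B=\sum_e(\mathbb I[c_e\le p]-p)L_e$, where $L_e$ is the Laplacian of one edge. Terms in which some edge occurs once have mean zero, and $L_eL_f=0$ for disjoint edges. Thus

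$$E\operatorname{tr}B^2\le2N\lambda\quad(k\ge2),\qquad E\operatorname{tr}B^4\le CN(\lambda+\lambda^2)\quad(k\ge4).$$

For $\lambda\ge1$, it follows that $E\kappa_p-1$ is at most $2N/\lambda$ and $CN/\lambda^2$, respectively. Integration proves the two upper bounds.

Now let $k\to\infty$ and fix $K$. The range $\lambda>K$ contributes $O(1/K)$. For $\lambda\le K$, use the Poisson representation on $K_N$ with $\varepsilon=0$. The expected number of components with more than $K^3$ edges is $O(N/K^2)$, so these also contribute $O(1/K)$.

The other components are counted by summing the reciprocal of the component size over their vertices. Each summand is computed with a number of probes depending only on $K$. Lemma 4.1 holds on $K_N$ with the same proof. Hence $E_\theta Z$ differs from its value under independence by $O(1/K)+o(1)$, uniformly in $\theta$. Frieze's theorem [8] gives the limit.

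For the lower bound, give each vertex an independent uniform sequence of ternary digits. Let the ternary digits of $c_{uv}$ be the sums modulo $3$ of those of $u$ and $v$. Any three edges form a forest or a triangle. In both cases their three linear forms are independent over $\mathbb F_3$, so this law lies in $\Theta_3$.

If $c_{uv}<3^{-j}$, the first $j$ digits of $u$ are the negatives of those of $v$. For $p<3^{-j}$, therefore, $\kappa_p$ is at least half the number of distinct prefixes of length $j$. That number has mean at least $c3^j$ when $3^j\le N$. Thus $E\kappa_p\ge c/p$ for $1/N\le p<1$, and $EZ\ge c\log N-1$. ∎

## 6. Conclusions and extensions

The spanning tree and traveling salesman problems have the same limiting constant in the marginal model of [6], but they respond very differently to limited independence. With uniform costs, four-wise independence bounds the expected cost of the tree, while no fixed order bounds that of the tour or the assignment. For the assignment problem, the order needed to force the $\zeta(2)$ limit is $(\log N)^{1/2+o(1)}$.

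Three questions remain open. We have not determined the constant in the exponent $\Theta(1/k^2)$. We do not know whether $k/\sqrt{\log N}\to\infty$ already forces the $\zeta(2)$ limit. For the traveling salesman problem we have proved only the lower bound, and a matching upper bound would also have to control subtours.
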